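\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,natbib}
\allowdisplaybreaks
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\E}{\mathbb{E}}\newcommand{\tp}{^{\intercal}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cN}{\mathcal{N}}\newcommand{\cB}{\mathcal{B}}

\title{FLoRG Revisited: A Short Convergence Proof\\ and a Necessary Correction}
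\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FLoRG, due to Meng, Tang and Wong, fine-tunes a model across clients by averaging the Gram matrices of a low-rank factor and recovering the factor through Procrustes alignment. Its main theorem bounds the average squared norm of the full gradient. That theorem is false as printed, so it cannot be proved at its stated strength: we give a quadratic counterexample for every layer shape other than $1\times1$. We then give a short proof of a corrected theorem with the original constants and the original range of learning rates. The printed bound holds, even without its alignment drift term, whenever a gradient inequality used in the original proof holds with half its constant. Under the three original assumptions alone, the bound holds with the drift term replaced by a term for the part of the gradient that the factor cannot follow. The constant in this correction is optimal. The proof uses no perturbation theory for the Procrustes problem, and it covers the rank truncation performed by the server.
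\end{abstract}

\section{Introduction}
Low-rank adaptation (LoRA) \citep{hu} writes a weight update as a product of two thin matrices. In federated training, the product of the averaged factors differs from the average of the products. \citet{meng} address this with FLoRG, which trains one factor $\bA$ and averages the Gram matrices $\bA\tp\bA$. Their main result, Theorem~2 of their paper, bounds $\frac1T\sum_t\|\nabla f(\bW^t)\|^2$ by an optimality gap, a bias term and an alignment drift term. Its proof compares the chosen alignment with the optimal one, controls their distance by a perturbation lemma, and balances the resulting terms with a free parameter.

That argument meets two kinds of difficulty. The first is that \textit{the gradient in $\bA$ does not control the gradient in $\bW$.} The proof relies on
\begin{equation}\label{eq:used}
\|\nabla_{\bA}f(\bW^t)\|^2\ \ge\ 4\lambda_{\min}\big((\bA^t)\tp\bA^t\big)\,\|\nabla f(\bW^t)\|^2,
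\end{equation}
where $\lambda_{\min}$ is the smallest positive eigenvalue. The left side can vanish while the right side is positive.

The second is that \textit{the server step is not exact.} The proof treats the averaged Gram matrix as preserved, which is impossible when its rank exceeds the number of rows of $\bA$. It also replaces the average Gram matrix of the client gradients by the Gram matrix of their average, and it bounds a fourth moment using an assumption on second moments.

We therefore ask: \textit{How much of the convergence theorem is true, and how little is needed to prove it?} It turns out that only the first difficulty affects the statement. The second is resolved by one observation: the matrix discarded by the server is positive semidefinite (PSD) and is annihilated by the previous factor. Our contributions are as follows.
\begin{itemize}
\item We prove the printed bound, without its drift term, whenever (\ref{eq:used}) holds with $2$ in place of $4$ (Theorem~1(i)). The proof consists of one elementary matrix lemma and one telescoping sum.
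\item We prove a corrected bound under the original assumptions alone (Theorem~1(ii)). The same argument gives an $\mathcal O(T^{-1/2})$ rate for the gradient in $\bA$ (Corollary~1).
\item We show that the printed theorem is false (Proposition~1) and that the constant in the correction cannot be lowered (Proposition~2).
\end{itemize}

\section{Related Works}
\paragraph{Factored Gradient Methods:}
Summing a one-step descent inequality is the standard route to nonconvex stochastic rates \citep{ghadimi}, and we follow it, as do \citet{meng}. For factored problems, the norm of the full gradient acts as a curvature term. This appears in the step size of \citet{bhoj} and in the LoRA descent lemma of \citet{mu}, whose rate was improved by \citet{wangliu}. \citet{kim} analyze a distributed stochastic factored method.

\paragraph{Convergence of Federated LoRA:}
\citet[Assumption~3]{guo} obtain a full-gradient rate by assuming two-factor inequalities of the same kind as (\ref{eq:used}). Our condition (\ref{eq:cond}) is the Gram analogue of theirs. Closest to our correction is the work of \citet[Section~5.1]{wang} on a different, two-factor algorithm. They show with a $2\times2$ quadratic that the full gradient is the wrong measure of stationarity under a rank constraint, and they bound its tangent component through a coercivity inequality. Proposition~1 and Lemma~2 are the counterparts of these ideas for FLoRG, and we claim no novelty for the ideas themselves. We know of no earlier correction or alternative proof of the FLoRG theorem.

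\paragraph{Procrustes Alignment and Nystr\"om Approximation:}
The solution of the orthogonal Procrustes problem is classical \citep{schonemann}. Our description (\ref{eq:E}) of the server step is the projector representation familiar from Nystr\"om approximation; see \citet[Proposition~A.2]{tropp} and the work of Gittens cited there. All facts that we use are proved below.

\section{Methodology}
\subsection{FLoRG}
We keep the notation of \citet{meng}. All matrix norms and inner products are Frobenius. Rounds are indexed by $\cT=\{1,\dots,T\}$ and clients by $\cN=\{1,\dots,N\}$. Client $n$ has loss $f_n(\bW)=\E_{\xi_n}[F_n(\bW;\xi_n)]$, and $f=\frac1N\sum_nf_n$. With $k=\min\{d_{\rm in},d_{\rm out}\}$, the model is
\[
\bW^t=\bW^0+\bL(\bA^t)\tp\bA^t\bR\in\mathbb R^{d_{\rm out}\times d_{\rm in}},
\qquad \bA^t\in\mathbb R^{r\times k},\qquad \bL\tp\bL=\bR\bR\tp=\bI_k .
\]
The matrices $\bW^0,\bL,\bR,\bA^1$ are fixed. The map $\bX\mapsto\bL\bX\bR$ is an isometry, so $\bH^t=\bL\tp\nabla f(\bW^t)\bR\tp$ satisfies $\|\bH^t\|\le\|\nabla f(\bW^t)\|$. The gradient in the factor is $\nabla_{\bA}f(\bW^t)=\bA^t(\bH^t+(\bH^t)\tp)$. Equivalently,
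\begin{equation}\label{eq:chain}
\big\langle\bH^t,\ (\bA^t)\tp\bG+\bG\tp\bA^t\big\rangle=\big\langle\nabla_{\bA}f(\bW^t),\bG\big\rangle
\quad\text{for all }\bG\in\mathbb R^{r\times k}.
\end{equation}

\paragraph{(i) Local Update and Aggregation:}
Client $n$ computes $\bG_n^t=\nabla_{\bA}F_n(\bW^t;\xi_n)$ on a fresh mini-batch. As in the original analysis, this gradient is unbiased: $\E_t[\bG_n^t]=\nabla_{\bA}f_n(\bW^t)$, where $\E_t$ conditions on the history before round $t$. For a learning rate $\eta>0$, the server forms
\[
\bQ^{t+1}=\frac1N\sum_{n\in\cN}(\bA^t-\eta\bG_n^t)\tp(\bA^t-\eta\bG_n^t).
\]

\paragraph{(ii) Decomposition and Alignment:}
The server writes $\bQ^{t+1}=(\tA^{t+1})\tp\tA^{t+1}$, where $\tA^{t+1}$ has $r'=\operatorname{rank}\bQ^{t+1}$ rows, and sets $\bA^{t+1}=\bS^t\tA^{t+1}$ (zero if $r'=0$). FLoRG uses $\bS^{t,\star}=\bU\bV\tp$. Here $\bA^t(\tA^{t+1})\tp=\bU\mathbf\Sigma\bV\tp$ is a singular value decomposition in which $\bU$ and $\bV$ have $\min\{r,r'\}$ orthonormal columns.

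The original theorem also allows any $\bS^t$ with $(\bS^t)\tp\bS^t=\bI_{r'}$; such matrices exist only if $r'\le r$. We call $\bS^t$ \emph{admissible} if it satisfies this constraint or equals $\bS^{t,\star}$. For every admissible $\bS^t$,
\[
\Delta_{\rm proc}^{t+1}:=\|\bS^t\tA^{t+1}-\bA^t\|^2-\|\bS^{t,\star}\tA^{t+1}-\bA^t\|^2
=2\sum_j\sigma_j\big(1-\mathbf u_j\tp\bS^t\mathbf v_j\big)\ge0,
\]
where $\sigma_j,\mathbf u_j,\mathbf v_j$ are the singular values and vectors.

\paragraph{(iii) The Discarded Matrix:}
The convergence proof needs just one property of an admissible alignment. The matrix $\bE^t=\bQ^{t+1}-(\bA^{t+1})\tp\bA^{t+1}$ satisfies
\begin{equation}\label{eq:E}
\bE^t\succeq0\qquad\text{and}\qquad\bA^t\bE^t=0 .
\end{equation}
Indeed, $\bE^t=0$ if $(\bS^t)\tp\bS^t=\bI$. If $\bS^t=\bS^{t,\star}$, then $\bE^t=(\tA^{t+1})\tp(\bI-\bV\bV\tp)\tA^{t+1}\succeq0$ and $\bA^t\bE^t=\bU\mathbf\Sigma\bV\tp(\bI-\bV\bV\tp)\tA^{t+1}=0$.

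\subsection{Theoretical Analysis}
The three assumptions are those of \citet{meng}.

\medskip\noindent\textbf{Assumption 1.} (Smoothness)
\textit{Each $f_n$ is $C^1$, and $f_n(\bW')\le f_n(\bW)+\langle\nabla f_n(\bW),\bW'-\bW\rangle+\frac L2\|\bW'-\bW\|^2$ for all $\bW,\bW'$.}

\medskip\noindent\textbf{Assumption 2.} (Second Moment)
\textit{$\E_t\|\bG_n^t\|^2\le\psi$ for all $t\in\cT$ and $n\in\cN$.}

\medskip\noindent\textbf{Assumption 3.} (Bounded Factors)
\textit{$\|\bA^t\|\le C_{\bA}$ and $\|\tA^t\|\le\tilde C_{\bA}$ for all $t\in\cT$.}

\medskip
Let $\bW^\star$ minimize $f$, either globally or over the models $\bW^0+\bL\bA\tp\bA\bR$. Our results hold for both readings. Let $\lambda=\min_{t\in\cT}\lambda_{\min}((\bA^t)\tp\bA^t)$; for a random run, let $\lambda$ be a deterministic lower bound for this minimum (see also the remark in Appendix~A.3). For $0<\eta<4\lambda$, put $\Omega=2\eta\lambda-\eta^2/2>0$ and
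\[
\cB=\underbrace{\frac{f(\bW^1)-f(\bW^\star)}{T\Omega}}_{\text{Optimality gap}}
+\underbrace{\frac{\eta^2\psi^2}{2\Omega}+\frac{3L\eta^2\psi(\eta^2\psi+2C_{\bA}^2)}{2\Omega}}_{\text{Bias}} .
\]
With its implicit expectations restored, Theorem~2 of \citet{meng} asserts that
\begin{equation}\label{eq:claim}
\frac1T\sum_{t\in\cT}\E\|\nabla f(\bW^t)\|^2\le\cB+
\underbrace{\frac{\eta\psi\tilde C_{\bA}^2}{2NT\Omega\lambda}\sum_{t\in\cT}
\E\bigg[\frac{\Delta_{\rm proc}^{t+1}}{\sigma_{\min}(\tA^{t+1}(\bA^t)\tp)}\bigg]}_{\text{Drift, which is nonnegative}},
\end{equation}
where $\sigma_{\min}$ is the smallest positive singular value.

To state the correction, we use the tangent space
\[
\mathcal V^t=\big\{\bL\bX\bR:\ \bX=\bX\tp,\ \ \mathbf u\tp\bX\mathbf v=0\text{ for all }\mathbf u,\mathbf v\in\ker\bA^t\big\}.
\]
It contains every first-order change $\bL((\bA^t)\tp\bG+\bG\tp\bA^t)\bR$ of the model. Let $\nabla^{\parallel}f(\bW^t)$ and $\nabla^{\perp}f(\bW^t)$ be the orthogonal projections of $\nabla f(\bW^t)$ onto $\mathcal V^t$ and its orthogonal complement.

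The next two lemmas are proved in Appendices A.1 and A.2. The second is needed only for part (ii) of the theorem.

\medskip\noindent\textbf{Lemma 1.} (One Round)
\textit{Let $\bA,\bB,\bG_1,\dots,\bG_N\in\mathbb R^{r\times k}$. Suppose that
$\bE=\frac1N\sum_n(\bA-\eta\bG_n)\tp(\bA-\eta\bG_n)-\bB\tp\bB$ satisfies $\bE\succeq0$ and $\bA\bE=0$. Put
\[
\bar\bG=\frac1N\sum_n\bG_n,\quad g=\frac1N\sum_n\|\bG_n\|^2,\quad
\bY=\bA\tp\bar\bG+\bar\bG\tp\bA,\quad \bD=\bB\tp\bB-\bA\tp\bA .
\]
Then}
\[
\|\bD+\eta\bY\|\le\eta^2g\qquad\text{and}\qquad\|\bD\|^2\le\eta^2g\big(4\|\bA\|^2+2\|\bB\|^2\big).
\]

\noindent\textbf{Lemma 2.} (Tangent Gradient)
\textit{$\|\nabla_{\bA}f(\bW^t)\|^2\ge2\lambda\|\nabla^{\parallel}f(\bW^t)\|^2$ for all $t\in\cT$.}

\medskip
Our main result and its corollary are proved in Appendix A.3.

\medskip\noindent\textbf{Theorem 1.} (Corrected Convergence Rate)
\textit{Suppose that Assumptions 1--3 hold, that every alignment is admissible, and that $0<\eta<4\lambda$.}

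\textit{(i) If
\begin{equation}\label{eq:cond}
\|\nabla_{\bA}f(\bW^t)\|^2\ge2\lambda\|\nabla f(\bW^t)\|^2,\qquad t\in\cT,
\end{equation}
then $\frac1T\sum_{t\in\cT}\E\|\nabla f(\bW^t)\|^2\le\cB$. In particular, (\ref{eq:claim}) holds.}

\textit{(ii) Whether or not (\ref{eq:cond}) holds,}
\begin{equation}\label{eq:main}
\frac1T\sum_{t\in\cT}\E\|\nabla f(\bW^t)\|^2\le\cB+
\underbrace{\frac{2\eta\lambda}{T\Omega}\sum_{t\in\cT}\E\|\nabla^{\perp}f(\bW^t)\|^2}_{\text{Normal gradient}} .
\end{equation}

Condition (\ref{eq:cond}) is weaker than (\ref{eq:used}), so part (i) covers every run on which that step of the original proof is valid. Subtracting the normal component from both sides of (\ref{eq:main}) gives the equivalent form
\begin{equation}\label{eq:tangent}
\frac1T\sum_{t\in\cT}\E\|\nabla^{\parallel}f(\bW^t)\|^2\le\cB+
\frac12\cdot\frac{\eta^2}{T\Omega}\sum_{t\in\cT}\E\|\nabla^{\perp}f(\bW^t)\|^2 .
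\end{equation}
Here the correction carries the same factor $\eta^2/\Omega$ as the bias. For the gradient in $\bA$, no eigenvalue condition is needed.

\medskip\noindent\textbf{Corollary 1.} (Stationarity of the Factor)
\textit{Let $M=\max_{\|\bA\|\le C_{\bA}}\|\nabla f(\bW^0+\bL\bA\tp\bA\bR)\|$, which is finite by continuity. Under Assumptions 1--3, for admissible alignments and every $\eta>0$,
\[
\frac1T\sum_{t\in\cT}\E\|\nabla_{\bA}f(\bW^t)\|^2\le\frac{f(\bW^1)-f(\bW^\star)}{\eta T}
+\eta\psi\Big(M+3LC_{\bA}^2+\tfrac32L\eta^2\psi\Big).
\]
If $\psi$ and $C_{\bA}$ do not depend on $T$, the choice $\eta=T^{-1/2}$ gives the rate $\mathcal O(T^{-1/2})$.}

\section{Counterexamples}
Both examples use exact gradients and the alignment $\bS^{t,\star}$. Expectations therefore play no role, and the drift term is zero. The proofs are in Appendices A.4 and A.5.

\subsection{Failure of the Printed Bound}
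\noindent\textbf{Proposition 1.}
\textit{Let $(d_{\rm out},d_{\rm in})\ne(1,1)$, and fix any $N,\bW^0,\bL,\bR$ and $\bA^1\ne0$. There is a strongly convex quadratic loss such that, for all large $T$ and $\eta=T^{-1/2}$, Assumptions 1--3 and $\eta<4\lambda$ hold but (\ref{eq:claim}) fails.}

\medskip
For a concrete instance, take $f_n(\bW)=\frac12\|\bW-\bI_2\|^2$, $\bW^0=0$, $\bL=\bR=\bI_2$ and $\bA^1=(1,0)$. The model stays at $\operatorname{diag}(1,0)$, and we may take $L=\psi=C_{\bA}=\lambda=1$. With $\eta=0.1$ and $T=10$, the left side of (\ref{eq:claim}) is $1$ and the right side is $0.08515/0.195<0.44$.

The printed theorem also lists the two lemmas of its paper among its premises, and one could read these as hypotheses on the run. The first, applied to the expected gradient, says that $\|\nabla_{\bA}f(\bW^t)\|^2\ge4\lambda_{\min}((\bA^t)\tp\bA^t)\|\bH^t\|^2$. The second bounds $\|\bS^t-\bS^{t,\star}\|$ and is trivial when $\bS^t=\bS^{t,\star}$. For square layers, $\|\bH^t\|=\|\nabla f(\bW^t)\|$, so Theorem~1(i) proves this reading in full. For rectangular layers even this reading is false, because the example in Appendix~A.4 can be chosen with $\bH^t=0$.

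\subsection{Sharpness of the Correction}
\noindent\textbf{Proposition 2.}
\textit{Inequality (\ref{eq:tangent}) becomes false if the constant $\frac12$ in its last term is replaced by any $c<\frac12$.}

\medskip
The case $c=0$ shows that (\ref{eq:claim}) cannot be repaired merely by putting the tangent gradient on its left side.

\section{Conclusion}
The printed convergence theorem of FLoRG fails because a Gram factor cannot follow the normal component of the gradient. Once this component is accounted for, the original constants and learning rates are valid, including in rounds where the server truncates the rank. The alignment enters the proof only through (\ref{eq:E}), so no drift analysis is needed. These findings concern the theorem and do not bear on the experiments of \citet{meng}.

\appendix
\section{Appendix}

\subsection{Proof of Lemma 1}
Let $\bK=\frac1N\sum_n\bG_n\tp\bG_n\succeq0$. We have $\|\bK\|\le g$ and $\|\bY\|\le2\|\bA\|\sqrt g$. Expanding the definition of $\bE$ gives $\bZ:=\bD+\eta\bY=\eta^2\bK-\bE$. Since $\bA\bE=0$, the symmetric matrix $\bE$ is orthogonal to $\bY$ and to $\bA\tp\bA$. Hence
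\[
\langle\bE,\bZ\rangle=\langle\bE,\bD\rangle=\langle\bE,\bB\tp\bB\rangle\ge0,
\]
because two PSD matrices have a nonnegative inner product. We can therefore drop $\bE$ when we pair $\bZ$ with $\bZ$ or with $\bD$:
\[
\|\bZ\|^2\le\eta^2\langle\bK,\bZ\rangle\le\eta^2g\|\bZ\|,\qquad
\langle\bZ,\bD\rangle\le\eta^2\langle\bK,\bD\rangle\le\eta^2\langle\bK,\bB\tp\bB\rangle\le\eta^2g\|\bB\|^2 .
\]
The first chain gives the first claim. The second gives the second claim, since $\|\bD\|^2\le\|\bD\|^2+\|\bZ\|^2=\eta^2\|\bY\|^2+2\langle\bZ,\bD\rangle$. \hfill$\square$

\subsection{Proof of Lemma 2}
Work in an orthonormal eigenbasis of $(\bA^t)\tp\bA^t$, with eigenvalues $\mu_i\in\{0\}\cup[\lambda,\infty)$. Let $h_{ij}=h_{ji}$ be the entries of $\frac12(\bH^t+(\bH^t)\tp)$ in this basis. The space $\mathcal V^t$ is the isometric image of the symmetric matrices supported on the pairs $(i,j)$ with $\mu_i+\mu_j>0$. Thus
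\[
\|\nabla_{\bA}f(\bW^t)\|^2=4\sum_{i,j}\mu_ih_{ij}^2=2\sum_{i,j}(\mu_i+\mu_j)h_{ij}^2
\ge2\lambda\sum_{\mu_i+\mu_j>0}h_{ij}^2=2\lambda\|\nabla^{\parallel}f(\bW^t)\|^2.\quad\square
\]

\subsection{Proof of Theorem 1 and Corollary 1}
By (\ref{eq:E}), Lemma~1 applies to round $t$ with $\bA=\bA^t$, $\bB=\bA^{t+1}$ and $\bG_n=\bG_n^t$. Put $\kappa=3\eta^2\psi(\eta^2\psi+2C_{\bA}^2)$. For $t<T$, the lemma and Assumptions 2 and 3 give $\E_t\|\bD\|^2\le6\eta^2\psi C_{\bA}^2\le\kappa$.

Assumption~3 does not cover the output of the last round. However, neither $\cB$ nor $\bW^1,\dots,\bW^T$ depends on that output. So for $t=T$ we substitute an exact step, with $\bG_n=\nabla_{\bA}f(\bW^T)$ for all $n$ and $\bB=\bA-\eta\bar\bG$. Then $\bE=0$, and $g\le\psi$ by Jensen's inequality. Hence $\|\bD\|^2\le(\eta\|\bY\|+\eta^2g)^2\le(2\eta C_{\bA}\sqrt\psi+\eta^2\psi)^2\le\kappa$, using $(2x+y)^2\le6x^2+3y^2$.

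In every round we now have
\begin{align*}
\E_t[f(\bW^{t+1})]-f(\bW^t)
&\overset{\rm(a)}{\le}\E_t\Big[-\eta\langle\bH^t,\bY\rangle+\langle\bH^t,\bD+\eta\bY\rangle+\tfrac L2\|\bD\|^2\Big]\\
&\overset{\rm(b)}{\le}-\eta\|\nabla_{\bA}f(\bW^t)\|^2+\eta^2\psi\|\nabla f(\bW^t)\|+\tfrac{L\kappa}2 .
\end{align*}
Step (a) is Assumption~1 with $\bW^{t+1}-\bW^t=\bL\bD\bR$. In step (b), the first term comes from (\ref{eq:chain}) and unbiasedness, and the second from Lemma~1 and $\E_t[g]\le\psi$. All iterates are bounded, so we may take expectations and sum. Since $f(\bW^{T+1})\ge f(\bW^\star)$,
\begin{equation}\label{eq:key}
\frac1T\sum_{t\in\cT}\E\Big[\eta\|\nabla_{\bA}f(\bW^t)\|^2-\eta^2\psi\|\nabla f(\bW^t)\|\Big]
\le\frac{f(\bW^1)-f(\bW^\star)}T+\frac{L\kappa}2 .
\end{equation}
Corollary~1 follows from $\|\nabla f(\bW^t)\|\le M$. Using $\psi\|\nabla f\|\le\frac12\psi^2+\frac12\|\nabla f\|^2$ instead, we obtain
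\[
\frac1T\sum_{t\in\cT}\E\Big[\eta\|\nabla_{\bA}f(\bW^t)\|^2-\frac{\eta^2}2\|\nabla f(\bW^t)\|^2\Big]\le\Omega\cB .
\]
Under (\ref{eq:cond}), the bracket is at least $\Omega\|\nabla f(\bW^t)\|^2$, which proves (i). By Lemma~2, it is always at least $\Omega\|\nabla f(\bW^t)\|^2-2\eta\lambda\|\nabla^{\perp}f(\bW^t)\|^2$, which proves (ii). \hfill$\square$

\medskip\noindent\textit{Remark.}
Neither (\ref{eq:key}) nor the product $\Omega\cB$ involves $\lambda$. The two bounds therefore also hold when $\lambda$ is the random minimum itself, provided that they are multiplied by $\Omega$ and that $\Omega$ and $\lambda$ are kept inside the expectations.

\subsection{Proof of Proposition 1}
Since $\dim\mathcal V^1\le k(k+1)/2<d_{\rm out}d_{\rm in}$, there is a matrix $\bJ\perp\mathcal V^1$ with $\|\bJ\|=1$. If $d_{\rm out}\ne d_{\rm in}$, then $k^2<d_{\rm out}d_{\rm in}$, and we can even require $\bL\tp\bJ\bR\tp=0$. Give every client the loss
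\[
F_n(\bW;\xi_n)=\tfrac12\|\bW-\bW^1+\bJ\|^2 .
\]
Suppose that $(\bA^t)\tp\bA^t=(\bA^1)\tp\bA^1$. Then $\nabla f(\bW^t)=\bJ$ and $\mathcal V^t=\mathcal V^1$, so $\bG_n^t=0$ by (\ref{eq:chain}). Thus $\bQ^{t+1}=(\bA^1)\tp\bA^1$. This matrix has rank at most $r$, so the alignment preserves it. By induction $\bW^t=\bW^1$ for all $t$, and the left side of (\ref{eq:claim}) equals $1$.

Assumptions 1--3 hold with $L=\psi=1$ and $C_{\bA}=\tilde C_{\bA}=\|\bA^1\|$. Moreover, $\lambda>0$ does not depend on $T$, and $f(\bW^1)-f(\bW^\star)\le\frac12$. For $\eta=T^{-1/2}$, the right side of (\ref{eq:claim}) is $\cB=\mathcal O(T^{-1/2})$, which is below $1$ for large $T$. \hfill$\square$

\subsection{Proof of Proposition 2}
Take $N=r=1$, $\bW^0=0$, $\bL=\bR=\bI_2$, $\eta=1$ and $\bA^1=(a,\frac12)$ with $a>\frac12$. For $\epsilon>0$, let
\[
f(\bW)=x+\tfrac\epsilon2x^2,\qquad x=W_{22}-\tfrac14 .
\]
Then $L=\epsilon$ and $f(\bW^1)-f(\bW^\star)\le1/(2\epsilon)$. At $\bA^t=(a,b)$ with $b=\pm\frac12$, we have $\nabla f(\bW^t)=\operatorname{diag}(0,1)$ and $\nabla_{\bA}f(\bW^t)=(0,2b)$, so $\bA^{t+1}=(a,-b)$. The hypotheses of Theorem~1(ii) therefore hold with $\psi=1$ and $\lambda=C_{\bA}^2=\tilde C_{\bA}^2=a^2+\frac14$.

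Put $s=1/(4\lambda)$, so that $\Omega=(1-s)/(2s)$. The kernel of $\bA^t$ is spanned by the unit vector $\mathbf v=(-b,a)\tp/\sqrt\lambda$. Since the gradient is symmetric and has norm $1$,
\[
\|\nabla^{\perp}f(\bW^t)\|=\mathbf v\tp\operatorname{diag}(0,1)\mathbf v=1-s,\qquad
\|\nabla^{\parallel}f(\bW^t)\|^2=s(2-s).
\]
If (\ref{eq:tangent}) held with the constant $c$, multiplying it by $\Omega$ would give
\[
(1-s)\Big(1-\frac s2\Big)\le\frac1{2\epsilon T}+\frac12+\frac{3\epsilon(1+2\lambda)}2+c(1-s)^2 .
\]
Let $T\to\infty$, then $\epsilon\to0$, and finally $a\to\infty$. This yields $1\le\frac12+c$, so $c\ge\frac12$. \hfill$\square$

\end{document}
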